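\documentclass[tbtags]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand\GG{G_{\mathbb{Z}^2_N,p_d}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Po{\mathrm{Po}}
\newcommand\cR{\mathcal{R}}
\newcommand\cD{\mathcal{D}}
\newcommand\cC{\mathcal{C}}

\begin{document}
\title[Bistability of noisy threshold dynamics]{Bistability of noisy threshold dynamics on\\ a random graph coupled with a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study synchronous threshold dynamics with two-sided noise on the random graph $\GG$ of Janson, Kozma, Ruszink\'o and Sokolov, an $N\times N$ torus with on average $\lambda$ random long edges at each vertex. For the majority rule on closed neighborhoods (neuropercolation) we prove that every $\lambda>0$ gives bistability. If the noise is small and not too strongly biased, both in terms of $\lambda$, then {\em whp} a quiet and an active phase each survive for time $\exp(\Theta(N^2))$. For the $k$-neighbor rule we compare the real process with its mean-field approximation. Let vertices be activated spontaneously with probability $b^\theta$ and deactivated with probability $b$, where $b$ is a small constant. Bistability on an interval of exponents $\theta$ never occurs for $k\le2$, occurs for $k=3,4$ if and only if $\lambda>0$, and for $k\ge5$ occurs for large but not for small $\lambda$.
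\end{abstract}

\maketitle

\section{Introduction}

In bootstrap percolation, which goes back to Chalupa, Leath and Reich \cite{CLR}, a vertex is activated once enough of its neighbors are active, and it is never deactivated. In models of neural tissue the threshold rule works in both directions, and every vertex makes occasional errors. On a finite graph such a process eventually forgets its initial state, and the main question is how long this takes. The process is bistable if a quiet phase and an active phase both survive for a very long time.

On lattices the main tool is the theorem of Toom \cite{Toom}, which concerns monotone rules that erase every finite island of errors. For suitable asymmetric rules it gives bistability even under biased noise, a property emphasized by Bennett and Grinstein \cite{BG}. It does not apply to the majority of a site and its four neighbors, which never erases a $2\times2$ square. Balister, Bollob\'as, Johnson and Walters \cite{BBJW} analyzed this rule on a torus, with noise tending to zero as the torus grows. At fixed noise, non-ergodicity of majority dynamics has been proved on regular trees and some other nonamenable graphs \cite{BrG,DH,DG}. Chatterjee and Durrett \cite{CD} proved exponentially long survival for threshold contact processes on random regular graphs. In these graphs even small neighborhoods expand.

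The neuropercolation model of Kozma, Puljic, Balister, Bollob\'as and Freeman \cite{KPBBF} lies between the two settings. It runs noisy majority dynamics on a lattice with a few long connections. Its phase transition, like that of the majority-vote model on small-world networks \cite{COM}, has been studied by simulation and in mean-field approximation \cite{BBK}. Long edges are also known to speed up the spread of noisy contagions \cite{EMRS}. We know of no earlier proof of bistability, at a fixed noise level, for a lattice with sparse long edges.

Janson, Kozma, Ruszink\'o and Sokolov \cite{JKRS} introduced the following random graph $G=\GG$ for such questions. Its vertices, or {\em sites}, are the points of the torus $(\mathbb{Z}/N\mathbb{Z})^2$, and it contains all lattice edges. Two sites at lattice distance $d\ge2$ are joined by a {\em long edge}, independently, with probability
\[
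p_d=\frac{c}{Nd}.
\]
The number $\deg(v)$ of long edges at a site $v$ is asymptotically $\Po(\lambda)$, where $\lambda=4c\ln2$ \cite[Lemma 1]{JKRS}. Under the rule $\cR_k$, a site is active at the next step if its closed neighborhood contains at least $k$ active sites. In mean-field approximation this rule is bistable for $k=2,3,4$ and every $\lambda$, and for $k=5$ when $\lambda>\ln5$ \cite[Proposition 2 and Theorem 2]{JKRS}. The stable mean-field fixed points persist under all sufficiently small noise. The real process without noise has no nontrivial percolation threshold, because small patterns freeze \cite[Proposition 1]{JKRS}.

In this paper we study the real process with noise, in the setting of \cite[Remark 1]{JKRS}. Sites are activated spontaneously with probability $b^\theta$ and deactivated with probability $b$, where $b$ is small and independent of $N$. We prove that the majority rule is bistable for every $\lambda>0$ and all $\theta$ in a neighborhood of $1$ depending on $\lambda$. Both phases live for time $\exp(\Theta(N^2))$, which is the largest possible order. For $\theta\neq1$ the long edges are essential: without them one of the phases disappears in bounded time. For $\cR_k$ we ask whether there is an interval of exponents with bistability. The mean-field answer turns out to be right for $k=3,4$ and $\lambda>0$, qualitatively right for $k=5$, and wrong for $k=2$ and for $k=3,4$ with $\lambda=0$. The precise statements are Theorems~\ref{maj} and~\ref{thr}.

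Several ingredients come from earlier work. We use the growth of droplets in bootstrap percolation \cite{vE,AL}, and rectangles held at their corners by special sites, as in polluted bootstrap percolation \cite{GM}. The self-repair of large boxes under rare noise is central to bootstrap percolation with recovery \cite{OS}, and our statements for $\lambda=0$ are in the spirit of that work. The control of small sets of errors by counting edges is familiar from expander codes \cite{SS} and from \cite{CD}. Here the main difficulty is that lattice droplets do not expand, and that a positive fraction of the torus cannot be controlled at any given time. We deal with this by a notion of size that counts mainly the number of droplets, and by separating long-lived errors from short-lived ones.

Section~\ref{graph} collects properties of the graph. Section~\ref{process} defines the process, states the theorems and gives the common part of the proofs. Section~\ref{active} treats the majority rule and the active phase of $\cR_k$, and Section~\ref{quiet} the quiet phase of $\cR_k$.

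All parameters other than $N$ are fixed as $N\to\infty$, and {\em whp} means with probability tending to $1$. Time intervals consist of integers. A set of sites is called active or inactive if all its sites are.

\section{Properties of $\GG$}\label{graph}

Fix $L\ge2$ and cut $\mathbb{Z}/N\mathbb{Z}$ into intervals of length $L$ or $L+1$. The products of two intervals are the {\em blocks}. Their number $n$ satisfies $L\sqrt n\le N\le(L+1)\sqrt n$. We identify a set of blocks with its union. Let $B^+$ consist of the block $B$ and the eight blocks around it, and let $S^+=\bigcup_{B\in S}B^+$. Distinct blocks $B_1,B_2$ are {\em near} if $B_1^+\cap B_2^+\ne\emptyset$. Let $H$ be the multigraph on the blocks with one edge for each near pair and one for each long edge.

For a set $S$ of blocks, $|S|$ is the number of blocks, $\kappa(S)$ is the number of components under nearness, and $m(S)$ is the number of long edges with both ends in $S$. Also, $m(B,S)$ is the number of long edges with one end in $B^+$ and the other in $S$. We measure $S$ by
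\[
\|S\|=\kappa(S)+|S|/100 .
\]
This quantity is subadditive under unions, and $|S|/100\le\|S\|\le1.01|S|$. Note that $\kappa(S^+)\le\kappa(S)$. Finally, put
\[
\Delta=24+17cL^2,\qquad \sigma=\Delta^{-3000}.
\]

\subsection{Long edges in small sets}

\begin{lemma}\label{sparse}
Whp, $m(S^+)\le\|S\|+N$ for every set $S$ of at most $\sigma n$ blocks.
\end{lemma}

\begin{proof}
It suffices to show that $m(S)\le\kappa(S)+|S|/900+N$ whenever $|S|\le9\sigma n$. At most $4d$ sites are at distance $d$ from a site $v$. Hence, for every set $W$ of sites,
\begin{equation}\label{kernel}
\sum_{u\in W}\PP(uv\text{ is a long edge})\le 5c\sqrt{|W|}/N .
\end{equation}
Thus a block meets on average at most $\Delta$ edges of $H$, and $s$ given blocks span on average at most $\Delta s\sqrt{s/n}$ long edges.

A set $S$ that is connected in $H$ has a spanning tree with exactly $\kappa(S)-1$ long edges. It has $x(S)=m(S)-\kappa(S)+1$ further long edges. Let $Y_{s,x}$ count the connected sets with $|S|=s$ and $x(S)\ge x$. There are at most $4^s$ rooted plane trees on $s$ vertices, so
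\begin{equation}\label{first}
\E Y_{s,x}\le n(4\Delta)^s\,\frac{(\Delta s\sqrt{s/n})^x}{x!}.
\end{equation}
Take $x_s=\max(3,\lceil s/900\rceil)$ and $Q=900e\Delta(4\Delta)^{900}$. Then $\E Y_{s,x_s}\le n(Q\sqrt{s/n})^{x_s}$, and $Q\sqrt{s/n}\le1/2$ for $s\le9\sigma n$. Consequently
\[
\sum_{s\le9\sigma n}\E Y_{s,x_s}\le Q^3n^{-1/2}\sum_{s\ge1}s^{3/2}2^{3-x_s}=o(1).
\]
So {\em whp} every connected set of size $s\le9\sigma n$ has $m(S)-\kappa(S)\le s/900$, except for sets with $s<900$ and $m(S)-\kappa(S)=1$. By \eqref{first} with $x=2$, the expected number of exceptions is $O(1)$, so {\em whp} there are at most $N$. Now sum over the components in $H$ of an arbitrary set.
\end{proof}

\begin{lemma}\label{expand}
Suppose that the conclusion of Lemma~\ref{sparse} holds and $N$ is large. Let $|S|\le\sigma n/50$.
\begin{itemize}
\item[(i)] If $S'\subseteq S$ and $m(B,S)\ge3$ for all $B\in S'$, then $\|S'\|\le\frac34(\|S\|+N)$.
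\item[(ii)] There is a set $Z\supseteq S$ with $|Z|\le24(|S|+N)$ such that $m(B,Z)\le1$ for all $B\notin Z$.
\item[(iii)] For $K\ge40$, at most $40(|S|+N)/K$ blocks have $m(B,S)\ge K$.
\end{itemize}
\end{lemma}

\begin{proof}
A long edge has an end in $B^+$ for at most $18$ blocks $B$. Among blocks no two of which are near, this happens for at most two.

(i) We have $3|S'|\le18m(S^+)$. Choosing one block from each component gives $3\kappa(S')\le2m(S^+)$. Hence $\|S'\|\le\frac34m(S^+)$.

(ii) Say that $Z$ is {\em grown} from $S$ if it arises by adding blocks one at a time, each added block $B$ having $m(B,Z')\ge2$ for the current set $Z'$. Then $2|Z\setminus S|\le18m(Z^+)$. A step increases $\kappa$ only if $B^+$ is disjoint from $Z'^+$, and then it increases $m(Z'^+)$ by at least $2$. Thus $\kappa(Z)\le\kappa(S)+m(Z^+)/2$ and $\|Z\|\le\|S\|+0.59\,m(Z^+)$. It follows that, for $y\ge0$,
\begin{equation}\label{grown}
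m(Z^+)\le\|Z\|+y\quad\Longrightarrow\quad |Z|\le24(|S|+y).
\end{equation}
Grow $Z$ for as long as possible. By \eqref{grown} with $y=N$, its size stays below $\sigma n/2$, and the final set is as required.

(iii) If $Y$ is a set of at most $\sigma n/2$ such blocks, then
$K|Y|\le18m((S\cup Y)^+)\le19(|S|+|Y|+N)$. So $|Y|\le40(|S|+N)/K$. This is less than $\sigma n/2-1$, so the bound holds for the set of all such blocks.
\end{proof}

\subsection{Tame blocks}

Fix integers $r,\Delta_1\ge2$. The {\em ball} of $B$ is the set of blocks within distance $r$ of $B$ in $H$. Call $B$ {\em tame} if every block in its ball has degree at most $\Delta_1$, and $m(S)<\kappa(S)$ for every nonempty subset $S$ of the ball. In that case no long edge has both ends in $B^+$, and at most one long edge joins $B^+$ to any given block. Every site lies in the balls of at most $\Delta_1^{r+1}$ tame blocks.

We use the following consequence of the Efron--Stein inequality \cite{BLM}. A function of $G$ that changes by $O(1)$ when one long edge is added or removed has variance $O(N^2)$. So {\em whp} it is within $o(n)$ of its mean.

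\begin{lemma}\label{tame}
For all $L$, $r$ and $\eta>0$ there is $\Delta_1$ such that whp all but $\eta n$ blocks are tame.
\end{lemma}

\begin{proof}
Let $X$ be the sum of the degrees in $H$ that exceed $\Delta_1$. Following a shortest path from the nearest block of such degree shows that at most $\Delta_1^rX$ blocks have one in their ball. By a Chernoff bound, $\E X\le Ce^{-\Delta_1}n$ with $C=C(\Delta)$. For large $\Delta_1$, Efron--Stein gives $\Delta_1^rX\le\eta n/2$ {\em whp}.

The ball of any other block that is not tame contains a connected set $S$ of bounded size with $x(S)\ge1$. By \eqref{first} there are $O(\sqrt n)$ such sets on average, and each accounts for $O(1)$ blocks.
\end{proof}

\section{The activation process with noise}\label{process}

Let $A(t)$ be the set of active sites at time $t$, and let $\rho_t=|A(t)|/N^2$. Fix $\theta>0$ and a small $b>0$, and put $a=b^\theta$. Each pair $(v,t)$ with $t\ge1$ independently receives an {\em up mark} with probability $a$, a {\em down mark} with probability $b$, and no mark otherwise. An up mark makes $v$ active at time $t$, and a down mark makes it inactive. Without a mark, $v$ applies one of the following rules to its closed neighborhood, which has $5+\deg(v)$ sites, at time $t-1$.
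\begin{itemize}
\item Under $\cR_k$, the site is active if and only if at least $k$ of these sites were active.
\item Under the {\em majority rule}, it takes the state held by more than half of them. Ties may be broken in any way.
\end{itemize}
The process with rule $\cR_k$ is increasing in the initial set, the edge set and $a$, and decreasing in $k$.

From now on fix $\delta\in(0,1/2)$; all constants may depend on it. Given the rule, $\lambda$ and $\theta$, the quiet phase is {\em stable} if there are $\delta',\gamma,b_0>0$ with the following property. For each fixed $b<b_0$, {\em whp} the graph is such that
\begin{equation}\label{stable}
\PP\bigl(\rho_t\le\delta\text{ for all }0\le t\le e^{\gamma N^2}\bigm|G\bigr)\ge1-e^{-\gamma N^2}
\end{equation}
for every initial set with $\rho_0\le\delta'$. The quiet phase is {\em attracting} if this holds for all initial sets, with the range of times replaced by $t_*\le t\le e^{\gamma N^2}$, where $t_*$ may depend on $b$ but not on $N$. For the active phase replace $\rho$ by $1-\rho$. The process is {\em bistable} if both phases are stable.

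If one phase is attracting, the other is not stable. The order $N^2$ in \eqref{stable} is best possible, since all sites receive the same mark at a given time with probability $a^{N^2}$ or $b^{N^2}$.

\begin{theorem}\label{maj}
Consider the majority rule.
\begin{itemize}
\item[(i)] For every $\lambda>0$ there is $\theta_0>1$ such that the process is bistable for all $\theta\in[1/\theta_0,\theta_0]$, with $\delta',\gamma,b_0$ independent of $\theta$.
\item[(ii)] For every $\theta\ne1$ there is $\lambda_1>0$ such that one phase is attracting when $0\le\lambda\le\lambda_1$. It is the quiet phase if $\theta>1$, and the active phase if $\theta<1$.
\end{itemize}
\end{theorem}

Part (i) covers symmetric noise and, by the uniformity in $\theta$, every fixed ratio $a/b$ once $b$ is small enough.

\begin{theorem}\label{thr}
Consider the rule $\cR_k$.
\begin{itemize}
\item[(i)] Let $k\le2$, or let $k=3$ and $\theta<1$. Then the active phase is attracting for every $\lambda\ge0$.
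\item[(ii)] Let $k\ge4$, or let $k=3$ and $\theta>1$. Then the quiet phase is stable for every $\lambda\ge0$. It is attracting for $0\le\lambda\le\lambda_1$, where $\lambda_1=\lambda_1(k,\theta)>0$. For $k\ge5$ one can take $\lambda_1$ independent of $\theta$.
\item[(iii)] For every $\lambda>0$ there are $\theta_3>1$ and $\theta_4>0$ such that the active phase is stable for $k=3$, $\theta\le\theta_3$, and for $k=4$, $\theta\le\theta_4$. For every $k$ there is $\lambda_0$ such that it is stable for all $\lambda\ge\lambda_0$ and all $\theta$.
\end{itemize}
\end{theorem}

The following is immediate from Theorem~\ref{thr}.

\begin{corollary}
The set of exponents $\theta$ for which $\cR_k$ is bistable is empty for $k\le2$. For $k=3,4$ it contains a nonempty open interval if and only if $\lambda>0$. For $k\ge5$ it is empty for small $\lambda$ and equals $(0,\infty)$ for large $\lambda$.
\end{corollary}

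The proofs use the probabilities $p_d$ only through \eqref{kernel} and the limit $\lambda$ of the expected degree. So both theorems also hold for uniform shortcuts of probability $\lambda/N^2$, as in the model of Newman and Watts \cite{NW}.

\subsection{Defects}

In each proof of stability, certain pairs $(B,t)$ with $t\ge0$ will be called {\em defects}. Let $\cD(I)$ be the set of blocks with a defect at some time in $I$. Given an integer $T\ge1$, a defect $(B,t)$ is {\em explained} if
\[
m\bigl(B,\cD([t-T,t))\bigr)\ge3 .
\]

\begin{lemma}\label{contract}
Suppose that the conclusion of Lemma~\ref{sparse} holds, $N$ is large, and $N\le g\le10^{-6}\sigma n$. If at most $g$ blocks have an unexplained defect in any $8T$ consecutive steps, then at most $4000g$ blocks have a defect in any $4T$ consecutive steps.
\end{lemma}

\begin{proof}
Let $I_j=[4Tj,4T(j+1))$. It suffices to show that $\|\cD(I_j)\|\le20g$ for all $j$. List the defects in order of time. An explanation refers only to earlier times, so every initial segment of the list satisfies the hypothesis. We use induction on the length of the segment.

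Suppose that its last defect lies in $I_j$, and put
\[
S_i=\cD\bigl([4T(j-1)+iT,\,4T(j+1))\bigr),\qquad 0\le i\le4 .
\]
Then $S_4=\cD(I_j)$ and $S_0=\cD(I_{j-1})\cup S_4$. By induction, $|S_0|\le4000g+1$ and $\|S_0\|\le20g+\|S_4\|$. All but $g$ blocks of $S_{i+1}\subseteq S_i$ have $m(B,S_i)\ge3$. So Lemma~\ref{expand}(i) gives $\|S_{i+1}\|\le\frac34\|S_i\|+2g$. Therefore
\[
\|S_4\|\le\tfrac13\|S_0\|+6g\le\tfrac13(20g+\|S_4\|)+6g,
\]
and $\|S_4\|\le19g$.
\end{proof}

\subsection{Periods and lucky blocks}\label{setup}

The proofs of stability share the following set-up. After choosing $L$ and $r$, put
\[
\eta=10^{-10}\delta\sigma,\qquad f=100\eta n,
\]
and take $\Delta_1$ from Lemma~\ref{tame}. Assume that $G$ satisfies the conclusions of Lemmas~\ref{sparse} and~\ref{tame}. Note that Lemma~\ref{contract} applies with $g=f$ and with $g=3f$, and that $12000f$ blocks contain fewer than $\delta N^2/2$ sites.

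Time is cut into {\em periods} $(jP,(j+1)P]$, $j\in\mathbb{Z}$, where $P$ depends on the noise but not on $N$. For each tame block and each period we shall define the event that the block is {\em lucky}. It depends only on the marks in the ball of the block during the period. For $j\ge0$ its probability tends to $1$ as $b\to0$, uniformly in $N$, $G$ and the block. Changing all marks at one site affects at most $\Delta_1^{r+1}$ tame blocks. By the bounded differences inequality \cite{BLM}, for small $b$ the probability that more than $2\eta n$ tame blocks are unlucky in a given period is at most $\exp(-2\eta^2n^2/(\Delta_1^{2r+2}N^2))$. Hence, for some $\gamma>0$, with probability at least $1-e^{-2\gamma N^2}$,
\begin{equation}\label{count}
\text{at most $2\eta n$ tame blocks are unlucky in each period}
\end{equation}
that begins by time $e^{\gamma N^2}$.

To treat the start in the same way, we extend the process to $t\le0$. For the quiet phase, put up marks on $A(0)$ at time $0$, and down marks on all other pairs $(v,t)$ with $t\le0$. For the active phase exchange the roles of the two states. In a period with $j<0$, a tame block will be lucky unless its ball contains a site with the wrong initial state. So \eqref{count} holds in these periods too, if $\delta'$ is small.

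\section{The majority rule and the active phase}\label{active}

In this section $r=2$ and $\lambda>0$.

\subsection{Good blocks}

Given a block $B$, call a site of $B^+$ a {\em hub} if at least six of its long edges leave $B^+$. For $1\le i\le L/2$, let $B_i$ be the rectangle of sites within $\ell^\infty$-distance $i$ of $B$. Put $h=\lfloor L/10\rfloor$. The block is {\em good} if
\begin{itemize}
\item[(G1)] every $h\times h$ square in $B^+$ is filled by ordinary $2$-neighbor bootstrap percolation on its lattice edges, started from its hubs;
\item[(G2)] at least three of the rectangles $B_i$ have hubs at all four corners.
\end{itemize}

\begin{lemma}\label{good}
If $L$ is large in terms of $\lambda$ and $\delta$, then whp all but $\eta n$ blocks are good.
\end{lemma}

\begin{proof}
The sites of $B^+$ are hubs independently. For large $N$, each is a hub with probability at least $q=\frac12\PP(\Po(\lambda)\ge6)$. Thus (G2) fails with probability exponentially small in $L$.

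For (G1) we use the standard droplet argument \cite{vE,AL}. Growing from a corner shows that any square is filled with probability at least $q_1=q\prod_{i\ge1}(1-(1-q)^i)^2>0$. Put $s=\lceil\sqrt h\rceil$. An $h\times h$ square is filled if some $s\times s$ subsquare is filled and every horizontal or vertical segment of $s$ sites in it contains a hub. This fails with probability at most $(1-q_1)^{h/4}+2h^2(1-q)^s$.

Since $\eta$ is only polynomially small in $L$, a block fails to be good with probability at most $\eta/2$ when $L$ is large. Efron--Stein completes the proof.
\end{proof}

\subsection{The majority rule}

Fix $L$ as in Lemma~\ref{good}, and put $M=(3L+3)^4$ and $\theta_0=1+1/(4M)$. Let $\varepsilon=\max(a,b)$. For $\theta\in[1/\theta_0,\theta_0]$ we have $\min(a,b)\ge\varepsilon^{\theta_0}$. This condition is symmetric in the two states, so it is enough to treat the quiet phase.

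Take $P=\lceil\varepsilon^{-3/2}\rceil$ and $T=2P$. A pair $(B,t)$ is a defect if some site of $B$ is active at time $t$ without having an up mark at that time. For each block, form a list of at most $M$ sites by repeating an enumeration of $B^+$ as many times as $B^+$ has sites. A tame block is lucky in a period if
\begin{itemize}
\item[(M1)] at no time of the period do two sites of its ball have up marks;
\item[(M2)] the period contains an interval $I$ with no up marks in the ball, during which the sites of the list receive down marks at increasing times.
\end{itemize}

Condition (M1) fails with probability $O(P\varepsilon^2)=O(\varepsilon^{1/2})$. For (M2), consider $M$ consecutive intervals of $\lceil1/\varepsilon\rceil$ steps each. With probability bounded away from zero they contain no up mark in the ball. Given this, the $i$th interval has a down mark at the $i$th site of the list with probability at least $b/(2\varepsilon)$, independently for different $i$. Such a trial therefore succeeds with probability at least a constant times $\varepsilon^{1/4}$. A period contains order $\varepsilon^{-1/2}$ disjoint trials. So a tame block is lucky with probability tending to $1$, uniformly in $\theta$.

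\begin{lemma}\label{local}
If $B$ is good, tame, and lucky in all periods meeting $[t-T,t]$, then a defect $(B,t)$ is explained.
\end{lemma}

\begin{proof}
Call a long edge from $B^+$ to $\cD([t-T,t))$ {\em tainted}, and likewise its end in $B^+$. Suppose that at most two edges are tainted. We show that $(B,t)$ is not a defect. During $[t-T,t)$, the far end of any other long edge at $B^+$ is active only when it has an up mark. The interval $[t-T,t)$ contains a whole period, and hence an interval $I$ as in (M2).

Call $W\subseteq B^+$ {\em secure} if each $v\in W$ is an untainted hub, or is untainted and has at least two lattice neighbors in $W$, or has at least three lattice neighbors in $W$. Suppose that a secure set is inactive at some time in $I$. In the three cases, the closed neighborhood of $v$ has at most $4$, $2$ or $1+j$ active sites, where $j\le\min(2,\deg(v))$ counts the tainted edges at $v$. In each case this is less than $(5+\deg(v))/2$. So $W$ stays inactive until the end of $I$.

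We build a secure set one site at a time. By (G1) we can add every $h\times h$ square in $B^+$ that has no tainted site. A site $v$ within distance $L/2+1$ of $B$ is a corner of four $h\times h$ squares in $B^+$. Any other site lies in at most two of them, and in two only if it shares a row or column with $v$. So $v$ has been added unless it is tainted, or lies between two tainted sites in a common row or column. Within distance $L/2$ of $B$, sites of the second kind now have two neighbors in the set, and tainted sites have three. We add these too. The order of addition is a subsequence of the list. Hence all the rectangles $B_i$ are inactive at the end of $I$.

By (G2), choose $B_i$ with hubs at its corners and no tainted site on its boundary. We claim that from the end of $I$ until time $t$, a site of $B_i$ is active only when it has an up mark. Suppose that this holds at a time $s<t$. By (M1), the number of active sites in the closed neighborhood of $v\in B_i$ is at most $3$ for a corner, $2$ for another boundary site, and $1+j$ for an interior site. Again this is less than $(5+\deg(v))/2$, so the claim holds at time $s+1$. As $B\subseteq B_i$, the pair $(B,t)$ is not a defect.
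\end{proof}

\begin{proof}[Proof of Theorem~\ref{maj}(i)]
Any $9T$ consecutive steps meet at most $19$ periods. By Lemmas~\ref{tame}, \ref{good}, \ref{local} and \eqref{count}, at most $40\eta n\le f$ blocks have an unexplained defect in any $8T$ consecutive steps. By Lemma~\ref{contract}, at most $4000f$ blocks have a defect at any time up to $e^{\gamma N^2}$. Every active site outside these blocks has an up mark. By a Chernoff bound, with probability at least $1-e^{-2\gamma N^2}$ there are fewer than $\delta N^2/2$ up marks at each of these times, if $a$ and $\gamma$ are small. This gives \eqref{stable}.
\end{proof}

\subsection{The active phase of $\cR_k$}

\begin{proof}[Proof of Theorem~\ref{thr}(iii)]
Closed neighborhoods have at least five sites, so the process with rule $\cR_3$ dominates the majority process with the same marks. Theorem~\ref{maj}(i) and monotonicity in $a$ give the case $k=3$, with $\theta_3=\theta_0$.

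In the other two cases, $(B,t)$ is a defect if $B$ has an inactive site at time $t$. It suffices to prove the analogue of Lemma~\ref{local}, after which we count as in the preceding proof.

Let $k=4$, and keep $L$ and the notion of a good block. Put $M'=(3L+3)^2$, $\theta_4=1/(M'+2)$, $P=\lceil a^{-M'-1}\rceil$ and $T=2P$. A block is lucky in a period if $B^+$ has no down mark during the period, and all its sites have up marks at one time in the period. For $\theta\le\theta_4$ we have $b\le a^{M'+2}$, so this has probability tending to $1$. Let $B$ be as in Lemma~\ref{local}, with at most two tainted edges, and take a rectangle $B_i$ with hubs at its corners. It is active at some time in $[t-T,t)$. Each corner has at least four active long neighbors, and every other site has at least three neighbors in $B_i$. So $B_i$ stays active until time $t$.

Finally, let $k$ be arbitrary and $\lambda$ large. Take $L=2$ and $P=T=1$. Call $B$ good if all its sites have at least $k+2$ long edges, and lucky if it has no down mark. The probability that a block is not good is exponentially small in $\lambda$, while $\eta$ is polynomially small. So Lemma~\ref{good} remains true for $\lambda\ge\lambda_0$. If a good, lucky block has at most two tainted edges, each of its sites has $k$ active neighbors at time $t-1$ and is active at time $t$.
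\end{proof}

\section{The quiet phase}\label{quiet}

Under $\cR_k$ the long edges can only help activation, so they cannot hold an inactive rectangle in place. Instead we use inactive squares so large that they repair themselves. These take very long to form, and meanwhile every block is disturbed many times. We therefore work on two time scales.

By monotonicity it suffices to treat $k=3$, $\theta>1$ and $k=4$, $\theta>0$. Put
\[
\beta=\frac{\theta-1}2,\quad\tau=\lceil b^{-1-\beta}\rceil\quad\text{if }k=3;\qquad
\beta=\theta,\quad\tau=1\quad\text{if }k=4 .
\]
In both cases $a\tau\le2b^\beta$. Define, in this order, the constants
\begin{gather*}
J_0=\lceil6/\beta\rceil,\qquad w_0=500J_0,\qquad J=2\lceil(w_0^2+7)/\beta\rceil,\\
\ell=r=500J,\qquad K=10^8,\qquad L=16\ell^2(K+218J).
\end{gather*}
None of them depends on $b$. Let $T=(3L+3)^2\tau$ and $D=221J^2T$.

A pair $(B,t)$ is now a defect if $B$ has an active site at time $t$. The block is {\em heavy} at time $t$ if $B^+$ has more than $L/4$ active sites, and {\em light} otherwise.

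\subsection{Repair on the lattice}

For $k=3$, a site is {\em refreshed} during an interval if any $\tau$ consecutive steps of the interval contain a down mark at that site. For $k=4$ every site counts as refreshed. The rule gives two facts.
\begin{itemize}
\item[(F1)] An inactive site with at most two active neighbors stays inactive, unless it receives an up mark.
\item[(F2)] If a refreshed site has at most two active neighbors throughout $[s,s+\tau)$, and no up mark in $(s,s+\tau]$, then it is inactive at time $s+\tau$.
\end{itemize}
A site is {\em hit} at time $s$ if it has an up mark or an active long neighbor at that time. By (F1), an inactive set in which every site has two lattice neighbors stays inactive as long as it is not hit.

For an $\ell\times\ell$ square $\Lambda$, let $\Lambda_w$ be its lower left $w\times w$ subsquare, $2\le w\le\ell$. The four {\em growth sites} of $\Lambda_{w+1}$ are the two leftmost sites of its top row and the two lowest sites of its right column.

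\begin{lemma}\label{square}
Let $\Lambda$ be refreshed, and let $\Lambda_w$ be inactive at time $s$.
\begin{itemize}
\item[(i)] Let $t\ge s+2\ell\tau$. If fewer than $\lfloor w/2\rfloor$ sites of $\Lambda_w$ are hit during $[s,t]$, and none during $[t-2\ell\tau,t]$, then $\Lambda_w$ is inactive at time $t$.
\item[(ii)] If the growth sites of $\Lambda_{w+1}$ have down marks at time $s$, and $\Lambda_{w+1}$ is not hit during $[s,s+2\ell\tau]$, then $\Lambda_{w+1}$ is inactive at time $s+2\ell\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Some two adjacent rows and some two adjacent columns of $\Lambda_w$ are never hit, so they stay inactive. Any other site has two neighbors for which the sum of the distances to the double row and the double column is smaller. By (F1), (F2) and induction, a site with sum $i\le2\ell$ is inactive from time $t-2\ell\tau+i\tau$ until $t$.

(ii) The union of $\Lambda_w$ and the growth sites stays inactive. By (F2), the new row and column become inactive at a rate of one site per $\tau$ steps, and then so does the corner.
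\end{proof}

\begin{lemma}\label{short}
Let $B$ be tame and light at time $t-T$. If $B^+$ is refreshed and has no up mark during $[t-T,t]$, then a defect $(B,t)$ is explained.
\end{lemma}

\begin{proof}
Define tainted edges and sites as in Lemma~\ref{local}, and suppose that at most two edges are tainted. At most $L/4+2$ sites of $B^+$ are tainted or active at time $t-T$. So there are double rows of $B^+$ above and below $B$, and double columns to its left and right, that contain no such site. These stay inactive until time $t$. Let $W\supseteq B$ be the rectangle that they enclose.

For nonempty $W'\subseteq W$, let $n(v)$ be the number of lattice neighbors of $v$ in $W'$. Then $\sum_{v\in W'}\max(3-n(v),0)\ge3$. This is clear if $W'$ lies in one row, and otherwise its top and bottom rows contribute at least $2$ each. So for some $v\in W'$, the sum of $n(v)$ and the number of tainted edges at $v$ is at most $2$. Removing such sites one by one gives an ordering of $W$. By (F1) and (F2), the $i$th site is inactive from time $t-T+i\tau$ until $t$. Hence $(B,t)$ is not a defect.
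\end{proof}

\subsection{The noise}

A period consists of $\lceil b^{-w_0^2-6}\rceil$ {\em slots}, each of $2D+4\ell\tau+1$ steps. The middle step of a slot is its {\em center}. Fix a tame block $B$. A slot is {\em calm} if it has no up mark in the ball of $B$. A {\em burst} is a maximal run of slots within a period that are not calm, and its {\em weight} is its number of up marks in the ball. The block is lucky in a period if the following hold.
\begin{itemize}
\item[(L1)] If $k=3$, every site of $B^+$ has a down mark in any $\lfloor\tau/2\rfloor$ consecutive steps of the period.
\item[(L2)] Every burst has weight less than $J/2$.
\item[(L3)] For every $\ell\times\ell$ square $\Lambda\subseteq B^+$, the first half of the period contains calm slots $I_{w_0},\dots,I_\ell$, in this order, with these properties. All sites of $\Lambda_{w_0}$ have down marks at the center of $I_{w_0}$. For $w>w_0$, the growth sites of $\Lambda_w$ have down marks at the center of $I_w$. Every burst between $I_{w_0}$ and $I_\ell$ has weight less than $J_0$.
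\end{itemize}
If $B$ is lucky in consecutive periods, then $B^+$ is refreshed throughout them. Moreover, every run of slots in them that are not calm has fewer than $J$ up marks in the ball.

\begin{lemma}\label{luck}
A tame block is lucky in a given period with probability tending to $1$ as $b\to0$.
\end{lemma}

\begin{proof}
The length of a period is polynomial in $1/b$, while $(1-b)^{\lfloor\tau/2\rfloor}\le\exp(-b^{-\beta}/3)$ for $k=3$ and small $b$. This gives (L1).

The expected number of up marks in the ball during a slot is $O(b^\beta)$. If a burst of weight at least $i$ starts at a given slot, then the $i$ slots beginning there contain at least $i$ up marks. This has probability $O(b^{\beta i})$. So (L2) fails with probability $O(b^{-w_0^2-6+\beta J/2})=O(b)$.

For (L3) fix $\Lambda$. A trial consists of one slot followed by $\ell-w_0$ groups of $\lceil b^{-5}\rceil$ slots. The first slot can serve as $I_{w_0}$ with probability at least $b^{w_0^2}/2$. Each slot of the $i$th group can serve as $I_{w_0+i}$ with probability at least $b^4/2$. A burst of weight at least $J_0$ occurs in the groups with probability $O(b^{-5+\beta J_0})=O(b)$. The groups are independent of the first slot, so for small $b$ a trial succeeds with probability at least $b^{w_0^2}/4$. Half a period contains order $b^{-w_0^2-1}$ disjoint trials, and there are $O(1)$ squares.
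\end{proof}

\subsection{Heavy blocks}

Let $t$ lie in period $j\ge0$, and put $t_0=(j-1)P$. Call a block {\em exceptional} if it is not tame, or is unlucky in one of the periods $j-2$, $j-1$, $j$.

\begin{lemma}\label{heavy}
Let $Z$ contain all exceptional blocks, all blocks with a defect in $(t_0-T,t_0]$, and all blocks that are heavy at some time in $(t_0-T,t)$. Suppose that $m(B,Z)\le1$ for all $B\notin Z$. Then every block $B$ that is not exceptional and has $m(B,Z)<K$ is light at all times in $(jP,t]$.
\end{lemma}

\begin{proof}
{\em Step 1: activity outside $Z$ is local and brief.} Consider the defects $(B,s)$ with $B\notin Z$ and $t_0<s<t$. The up marks in $B^+$ during $[s-T,s]$ are {\em attached} to $(B,s)$, and the defect is {\em seeded} if there is one. A defect that is not seeded is explained, by Lemma~\ref{short}. Since $m(B,Z)\le1$, at least two long edges then join $B^+$ to blocks outside $Z$ with defects in $[s-T,s)$. These defects are later than $t_0$, by the choice of $Z$.

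Join two of the defects under consideration if their blocks are within distance $2$ in $H$ and their times differ by at most $T$. Call the components {\em clusters}. A mark is attached to at most one cluster. We claim that a cluster with $i$ attached marks satisfies
\begin{equation}\label{cluster}
i<J,\qquad\text{number of blocks}\le216i,\qquad\text{time span}\le220J^2T .
\end{equation}

Add the defects in order of time, and assume \eqref{cluster} for the clusters formed so far. The next defect $(B,s)$ forms a cluster $\cC$, possibly by merging old ones. Let $S$ be its set of blocks. By induction, $S^+$ lies within distance $432J+1$ of $B$, and so in the ball of $B$. Also, the marks attached to $\cC$ lie in two consecutive slots. As $B$ is not exceptional, we get $i<J$ and
\begin{equation}\label{forest}
m(S'^+)<\kappa(S')\qquad\text{for all nonempty }S'\subseteq S .
\end{equation}
At most $9i$ blocks have a seeded defect in $\cC$. The set $S$ is grown from them, by adding the other blocks in the order of their first defects in $\cC$. So \eqref{grown} with $y=0$ gives $|S|\le216i$.

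To bound the span, let $[u,u']$ be a subinterval of it in which $\cC$ has no seeded defect. Let $S_p$ be the set of blocks with a defect of $\cC$ in $[u+pT,u']$. Every $B'\in S_{p+1}$ has $m(B',S_p)\ge2$. If $S_{p+1}=S_p\ne\emptyset$, choosing one block from each component gives $2\kappa(S_p)\le2m(S_p^+)$, contrary to \eqref{forest}. So $S_{|S|}=\emptyset$. Any $T$ consecutive steps of the span contain a defect of $\cC$, and hence $[u,u']$ has fewer than $(|S|+1)T$ steps. The seeded defects include the first defect of $\cC$, and they lie in $i$ intervals of $T+1$ steps. The span is therefore at most $2iT+i(216i+1)T\le220J^2T$. This proves \eqref{cluster}.

{\em Step 2: few sites are hit.} Now fix $B$ as in the statement; it may belong to $Z$. Call a site of $B^+$ {\em exposed} if it has a long edge to $Z$. There are fewer than $K$ exposed sites.

Suppose that an unexposed site of $B^+$ has an active long neighbor at a time $s\in(t_0,t)$. The block of this neighbor, at time $s$, is then a defect in some cluster. By \eqref{cluster}, the marks attached to this cluster lie in the ball of $B$, within time $D$ of $s$, and before $t$. The cluster has at most $216$ blocks per mark, and each block receives at most one long edge from $B^+$. Thus, for $[u,u']\subseteq(t_0,t)$,
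\begin{multline}\label{hits}
\#\{\text{unexposed sites of $B^+$ hit during }[u,u']\}\\
\le217\cdot\#\{\text{up marks in the ball during $[u-D,u'+D]$ and before $t$}\}.
\end{multline}
In particular, in $(t_0,t)$ no unexposed site is hit within $2\ell\tau$ steps of the center of a calm slot.

{\em Step 3: squares are cleared and stay clear.} Let $\Lambda\subseteq B^+$ be an $\ell\times\ell$ square without exposed sites, and use (L3) in period $j-1$. The square $\Lambda_{w_0}$ is inactive at the center of $I_{w_0}$. From then until $I_\ell$, at most $217J_0<w_0/2$ sites of $\Lambda$ are hit between the centers of successive calm slots. By Lemma~\ref{square}(i), the current square $\Lambda_w$ is inactive again at each of these centers. By Lemma~\ref{square}(ii), it grows to $\Lambda_{w+1}$ in the slot $I_{w+1}$. So $\Lambda$ becomes inactive during $I_\ell$. Since $217J<\ell/2$, Lemma~\ref{square}(i) shows that $\Lambda$ is inactive at the center of every later calm slot, up to time $t-1$.

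Let $s\in(jP,t]$, and let $s'<s$ be the last center of a calm slot before $s$. By (L2), $s'$ is later than the first half of period $j-1$. By \eqref{hits}, at most $218J$ unexposed sites of $B^+$ are hit during $[s',s)$ or have an up mark at time $s$. An $\ell\times\ell$ square in $B^+$ that avoids these sites and the exposed sites stays inactive from $s'$ to $s$. So $B^+$ has at most $4\ell^2(K+218J)=L/4$ active sites at time $s$.
\end{proof}

\begin{proof}[Proof of stability in Theorem~\ref{thr}(ii)]
By Lemma~\ref{luck} we may assume \eqref{count}. The same estimate applies to the intervals $(iT,(i+1)T]$ and the event that $B^+$ has no up mark, since $aT=O(b^\beta)$. So we may also assume that in each such interval at most $2\eta n$ tame blocks have an up mark in $B^+$.

We show by induction on $t\le e^{\gamma N^2}$ that, in each period, at most $f$ blocks are heavy at some time not later than $t$. For $t\le0$ this holds if $\delta'$ is small. Assume it for $t-1$, where $t$ lies in period $j\ge0$.

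Consider the defects up to time $t$. By Lemma~\ref{short}, the number of blocks with an unexplained defect in any $8T$ consecutive steps is at most
\[
\eta n+4\eta n+20\eta n+2f\le3f .
\]
The terms count blocks that are not tame, are unlucky, have an up mark in $B^+$, or are heavy. By Lemma~\ref{contract},
\begin{equation}\label{few}
\text{at most $12000f$ blocks have a defect in any $4T$ consecutive steps up to $t$.}
\end{equation}
At most $7\eta n\le f/2$ blocks are exceptional. So Lemma~\ref{heavy} requires $Z$ to contain at most $12004f$ specified blocks. Lemma~\ref{expand}(ii) provides a suitable $Z$ with $|Z|\le3\cdot10^5f\le\sigma n/50$. By Lemma~\ref{expand}(iii), at most $f/2$ blocks have $m(B,Z)\ge K$. Lemma~\ref{heavy} now shows that at most $f$ blocks are heavy at some time in $(jP,t]$.

This completes the induction, and \eqref{few} gives $\rho_t\le\delta$.
\end{proof}

\subsection{Attraction}

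\begin{proof}[Proof of the remaining parts of Theorems~\ref{maj} and~\ref{thr}]
Let $k=3$ and $\theta>1$, or let $k=4$. Put $\lambda_1=\delta/(6\ell^2)$ and let $\lambda\le\lambda_1$. Cover all but $O(N)$ sites by disjoint $\ell\times\ell$ squares. {\em Whp} there are at most $\lambda N^2$ long edges, so the squares meeting a long edge contain at most $\delta N^2/3$ sites.

Let $\Lambda$ be any other square of the tiling. Its sites are hit only by their own up marks. Define calm slots and (L1)--(L3) with $\Lambda$ in place of both $B^+$ and the ball. For $t>P$, consider the event that these conditions hold in the period of $t$ and the preceding period, and that the slot of $t$ and the preceding slot are calm. By Lemma~\ref{luck}, its probability tends to $1$ as $b\to0$. By Step 3 above, it forces $\Lambda$ to be inactive at time $t$, whatever the initial state. These events are independent for different squares. A Chernoff bound and a union bound over $t$ show that the quiet phase is attracting.

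At sites without long edges the majority rule is $\cR_3$. So the same argument proves Theorem~\ref{maj}(ii) for $\theta>1$, and exchanging the two states gives $\theta<1$.

For Theorem~\ref{thr}(i), delete all long edges, which only lowers the process. On the bare torus, exchanging the two states turns $\cR_k$ into $\cR_{6-k}$ and $\theta$ into $1/\theta$. So the case $\lambda=0$ just proved applies.

It remains to find $\lambda_1$ independent of $\theta$ for $k\ge5$, and we may take $k=5$. Put $s=\lceil3/\theta\rceil$, and let $\Gamma$ be a lattice-connected set of $s$ sites without long edges. In the absence of an up mark, a site of $\Gamma$ is inactive whenever its closed neighborhood had an inactive site at the previous step. Call $s$ consecutive steps without up marks in $\Gamma$ a {\em pause}. If $\Gamma$ has an inactive site just before a pause, then $\Gamma$ is inactive at its end.

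With probability tending to $1$ as $b\to0$, the last $\lceil b^{-2}\rceil$ steps up to time $t$ have three properties: some down mark in $\Gamma$ is followed immediately by a pause; no $s^2$ consecutive steps contain $s$ up marks in $\Gamma$; and the last $s$ steps form a pause. Here we use $b^{-2}a^s\le b$. By the second property, fewer than $s$ up marks fall between successive pauses, so some site of $\Gamma$ stays inactive from one pause to the next. Hence $\Gamma$ is inactive at time $t$.

In a bounded window, the sites without long edges converge in law to site percolation with density $e^{-\lambda}$. Choose $\lambda_1$ so that its percolation probability exceeds $1-\delta/3$ for $\lambda\le\lambda_1$. This choice does not depend on $s$. By Efron--Stein, {\em whp} all but $\delta N^2/2$ sites lie in some set $\Gamma$ as above. Choose one set for each such site. The marks at one site affect $O(s^2)$ of the chosen sets. The bounded differences inequality and a union bound over $t$ finish the proof.
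\end{proof}

\section{Discussion and Conclusions}

At low noise, an arbitrarily small density of long edges changes the phase diagram. On the bare torus, $\cR_3$ passes from an attracting active phase to an attracting quiet phase at the single exponent $\theta=1$. For every $\lambda>0$ an interval $(1,\theta_3]$ of bistability opens, and by Theorem~\ref{thr}(ii) it closes again as $\lambda\to0$. The mean-field approximation does not see this dependence on the noise, because it ignores the nucleation of droplets on the lattice.

Several questions remain open. We have not decided whether the quiet phase of $\cR_3$ is stable at $\theta=1$. Our bounds on the interval of bistability are far apart, and its true length as $\lambda\to0$ is unknown. The admissible noise in Theorem~\ref{maj}(i) depends on $\lambda$, so the theorem says nothing about symmetric noise on the bare torus. We have not excluded further long-lived states of intermediate density. Finally, the arguments need positive noise, and they do not address the conjectures of \cite{JKRS} on the limiting density of the noiseless process.

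\end{document}
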